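\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathtt{(G)}}
\newcommand{\E}{\mathtt{(E)}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hchi}{\widehat\chi}

\begin{document}

\title{Random Boolean Trees over a Finite Set of Connectives:\\ a Dichotomy and Expansions to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How likely is a random expression with $n$ leaves and $k$ variables to compute a given Boolean function~$f$? For and/or trees, Genitrini and Mailler found the leading term $\alpha_f k^{-L(f)-1}$, where $L(f)$ is the complexity of~$f$.

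We treat any finite set of connectives, each having at least two arguments and depending on all of them, with or without negated variables. Outside an explicit list of degenerate systems, every fixed expressible function has probability asymptotic to $\alpha_fk^{-\Lambda(f)}$, however $n$ and $k$ tend to infinity. The exponent $\Lambda(f)$ is a variant of the complexity, and its distance to $L(f)$ can be unbounded. In the degenerate systems, the probability of a fixed non-constant function decays faster than any power of~$k$.

In the non-degenerate systems we also expand the probability to all orders in $1/k$. The error made by stopping before order $J$ is at most $(CJ/k)^J$, uniformly in $n$ and in all functions with at most $J$ essential variables. For fixed functions, we transfer the expansion to the quotient model and describe the window around its threshold $n/\ln n$.
\end{abstract}

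\section{Introduction}

A probability distribution on Boolean expressions induces one on Boolean functions. Which functions does it favour, and by how much? The satisfiability of a random expression is the special case of this question that concerns the constant function $\mathsf{false}$.

The best understood example is the uniform and/or tree with $n$ leaves on $k$ variables. Lefmann and Savick\'y~\cite{LS97} showed that the induced distribution has a limit when $n\to\infty$, and Chauvin et al.~\cite{CFGG04} studied this limit with generating functions. Kozik~\cite{Kozik08} introduced pattern languages and proved that the limiting probability of a fixed function $f$ has order $k^{-L(f)-1}$. The same exponent was obtained for implication trees by Fournier et al.~\cite{FGGG12}, for associative and commutative and/or trees by Genitrini et al.~\cite{GGKM15}, and for and/or trees with more general shapes by Broutin and Mailler~\cite{BM18}.

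In these results $n$ goes to infinity before $k$. Genitrini and Mailler~\cite{GM15} removed this restriction for and/or trees: for a fixed $f$, the probability is equivalent to $\alpha_fk_n^{-L(f)-1}$ along any increasing sequence $k_n\to\infty$. They also counted trees up to a renaming of the variables, and found that the answer then saturates at $k_n\approx n/\ln n$. They expected their methods to extend to other logical systems, and left the interpretation of this threshold open.

\medskip
We strengthen their theorems in two directions. First, we determine exactly which logical systems obey a power law, and with which exponent. Classifications by connective exist for balanced trees~\cite{BP05}, and tautologies have been counted in richer propositional languages~\cite{GK12}, but we know of no such classification for Catalan-type trees. Second, we replace the leading term by an expansion to all orders, with a remainder that is uniform in $n$, $k$ and $f$. To our knowledge, this is new even for the limiting distribution of and/or trees.

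From~\cite{GM15} we take the idea of separating a tree from the variables on its leaves, and from~\cite{Kozik08} that of controlling a subtree through a few of its leaves. We combine them with M\"obius inversion on set partitions~\cite{Rota64}. For the quotient model we adapt Stam's urn construction of random partitions~\cite{Stam83}.

Section~\ref{sec:models} sets up the models and Section~\ref{sec:results} states the results. The inversion is carried out in Section~\ref{sec:key}, and Section~\ref{sec:patterns} builds patterns for general connectives. The theorems are proved in Section~\ref{sec:proofs}.

\section{Description of the models}\label{sec:models}

\subsection{Logical systems}

A Boolean function depends on finitely many of the variables $x_1,x_2,\dots$. These are its {\bf essential} variables, and $E(f)$ is their number.

\begin{definition}
A {\bf logical system} consists of a finite non-empty set of connectives $g:\{0,1\}^{r_g}\to\{0,1\}$, a weight $w_g>0$ for each of them, and a number $s\in\{1,2\}$. Each connective has $r_g\geq2$ arguments and depends on all of them.

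A {\bf tree} is a plane rooted tree whose internal nodes carry connectives of the right arity. Its leaves carry variables if $s=1$ ({\bf unsigned} system), and variables or negated variables if $s=2$ ({\bf signed} system). Its {\bf size} is its number of leaves, and its {\bf weight} is the product of the weights of its internal nodes.
\end{definition}

And/or trees form the signed system $\{\land,\lor\}$ with unit weights. The letter $n$ always denotes the size of some tree. With $d=\gcd_g(r_g-1)$, all sizes are congruent to $1$ modulo $d$, and every large enough such integer is a size.

A function is {\bf expressible} if some tree computes it. Its {\bf complexity} $L(f)$ is then the least size of such a tree. We use this definition for the constants too, whereas~\cite{GM15} gives them complexity~$0$.

\begin{definition}
Let $t$ be a tree computing $f$. Its {\bf cost} is its size minus the number of distinct inessential variables that occur in it. It is {\bf open} if some inessential variable occurs on exactly one leaf. We denote by $\Lambda(f)$ the least cost of an open tree computing $f$, with $\Lambda(f)=\infty$ if there is none.
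\end{definition}

For instance, $x_1\lor(x_1\land x_2)$ is an open tree of cost $2$ computing $x_1$. Note that $\Lambda(f)\geq E(f)$.

\begin{definition}\label{def:deg}
A system is {\bf elementary} if its connectives are all conjunctions, or all disjunctions, or all affine over $\mathbb F_2$. It is {\bf degenerate} if
\begin{enumerate}[(a)]
\item it is elementary, or
\item it is unsigned and, for some $a\in\{0,1\}$, every connective takes the value $a$ at $(a,\dots,a)$ and the value $1-a$ at each input that differs from $(a,\dots,a)$ in exactly one position.
\end{enumerate}
\end{definition}

The systems generated by $\{\land,\lor\}$, by implication, by {\sc nand}, by majority, or by all ten connectives of arity two are non-degenerate, whether signed or not. The unsigned system $\{\lor,\oplus\}$ is of type (b).

\subsection{The generalised and the quotient models}

In the model $\G$, a tree of size $n$ on the variables $x_1,\dots,x_k$ is drawn with probability proportional to its weight. We write $\PP_{n,k}(f)$ for the probability that it computes $f$. By symmetry we assume that the essential variables of $f$ are $x_1,\dots,x_{E(f)}$, and this notation presupposes $k\geq\max(1,E(f))$.

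Two trees, or two functions, are equivalent if they differ by a permutation of the variables and, in a signed system, by the negation of some variables. In the model $\E$, a class of trees of size $n$ with at most $k$ distinct variables is drawn with probability proportional to the weight of any one of its members. We write $\PP^{\E}_{n,k}\langle f\rangle$ for the probability that it computes the class $\langle f\rangle$ of $f$. For and/or trees, these are the two models of~\cite{GM15}.

Throughout, $c$ and $C$ are positive constants that depend only on the system and may change from line to line.

\section{Main results and discussion}\label{sec:results}

\begin{theorem}[Model $\G$: dichotomy]\label{thm:dicho}
\leavevmode
\begin{enumerate}[(i)]
\item In a non-degenerate system, every expressible function $f$ has $\Lambda(f)<\infty$, and there is $\alpha_f>0$ such that, for $n>2\Lambda(f)$,
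\[\PP_{n,k}(f)=\frac{\alpha_f}{k^{\Lambda(f)}}\left(1+O_f\Big(\frac1n+\frac1k\Big)\right).\]
\item In a degenerate system, for every non-constant $f$ and every integer $A\geq1$, we have $\PP_{n,k}(f)=O_{f,A}(k^{-A})$, uniformly in $n\geq n_0(f,A)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:exponent}
In a non-degenerate system, $cL(f)\leq\Lambda(f)\leq L(f)+C$ for every expressible $f$. Suppose in addition that the system is signed, that its connectives have arity two, and that their set is closed under the duality $g\mapsto\lnot g(\lnot\,\cdot,\lnot\,\cdot)$. Then $\Lambda(f)=L(f)+1$ for every non-constant $f$.
\end{proposition}

For and/or trees the constants have $\Lambda=1$, so we recover~\cite[Theorem 1]{GM15}, now with an error term. The exponent $L(f)+1$ also holds for the signed system of all ten connectives of arity two. In general it can fail in either direction.
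\begin{itemize}
\item Take the unsigned system whose only connective is the majority of $2r+1$ arguments. A tree of size greater than $1$ that computes $x_1$ is true when $x_1$ alone is true, so it has at least $r+1$ leaves labelled $x_1$. One node with $r+1$ such leaves and $r$ new variables suffices. Hence $\Lambda(x_1)=r+1$, while $L(x_1)=1$.
\item Take the signed system whose only connective is $g(a,b,a',b')=ab\oplus a'b'$, and let $f=x_1\land\dots\land x_m$ with $m\geq2$. By induction, a tree with $q$ internal nodes has degree at most $q+1$ over $\mathbb F_2$, so $L(f)\geq3m-2$. Writing each conjunction as $g(a,b,z,\bar z)$ with a new $z$ gives a tree of cost $2m-1$. Replacing one pair $z,\bar z$ by the tree $g(z,\bar z,y,\bar y)$, with $y$ new, and one more new variable makes it open. Hence $\Lambda(f)\leq2m$, and $L(f)-\Lambda(f)$ is unbounded.
\end{itemize}

We shall see in Section~\ref{sec:key} that $\PP_{n,k}(f)$ is a polynomial in $1/k$:
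\begin{equation}\label{eq:poly}
\PP_{n,k}(f)=\sum_{j\geq 0}c_j(f,n)\,k^{-j},\qquad c_j(f,n)=0\text{ for }j>n .
\end{equation}
The point of the next theorem is that this sum can be truncated with an error that does not depend on $n$.

\begin{theorem}[Model $\G$: expansion]\label{thm:expansion}
Let the system be non-elementary.
\begin{enumerate}[(i)]
\item For all $f$, $n$, $k$ and all integers $J\geq\max(1,E(f))$,
\[\Big|\PP_{n,k}(f)-\sum_{j<J}c_j(f,n)\,k^{-j}\Big|\leq\Big(\frac{CJ}{k}\Big)^{J}.\]
\item For fixed $f$ and $j$, the coefficient $c_j(f,n)$ has a limit $c_j(f)$ when $n\to\infty$, and a complete asymptotic expansion in powers of $1/n$. The limit is an algebraic number if the weights are algebraic.
\item For and/or trees, $c_j(f,n)$ is a rational function of $n$ for $n>2j$.
\end{enumerate}
\end{theorem}

Letting $n\to\infty$ shows that $\sum_jc_j(f)k^{-j}$ is an asymptotic expansion of the limiting distribution of and/or trees, with the same bound on the remainder. As a bound uniform in $f$, part (i) is optimal for and/or trees up to the value of $C$ (see Section~\ref{sec:exponent}).

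The proof gives a finite procedure for computing each coefficient. We apply it to the Catalan-{\sc sat} problem of~\cite{GM15}, for which the first term $3/(4k)$ was known~\cite{GGKM15,GM15}. Put $q_h(n)=\prod_{i=1}^{h-1}\frac{n-i}{n+i}$.

\begin{corollary}[Catalan-{\sc sat}]\label{cor:sat}
Uniformly in $n\geq1$, a uniform and/or tree of size $n$ on $k$ variables is unsatisfiable with probability
\[\frac{3q_2(n)}{4k}-\frac{20q_3(n)-7q_4(n)}{16k^2}+O(k^{-3}).\]
The limit when $n\to\infty$ is thus $\frac3{4k}-\frac{13}{16k^2}+O(k^{-3})$.
\end{corollary}

Since $C$ does not depend on $f$, the expansion also applies to functions of almost linear complexity.

\begin{corollary}\label{cor:growing}
In a non-degenerate system, for every expressible $f$ and every $n\geq CL(f)$,
\[(c/k)^{\Lambda(f)}\leq\PP_{n,k}(f)\leq(C\Lambda(f)/k)^{\Lambda(f)}.\]
There are $\delta,\eta>0$, depending only on the system, such that if moreover $k\geq C$ and $L(f)\leq\eta k/\ln k$, then
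\[\Big|\PP_{n,k}(f)-\sum_{j<\delta k}c_j(f,n)\,k^{-j}\Big|\leq \mathrm e^{-\delta k/2}\,\PP_{n,k}(f).\]
\end{corollary}

We turn to the quotient model. Put
\[a_j=\frac{j^n}{s^j\,j!}\quad(j\geq1),\qquad \varepsilon_l=\sum_{i=0}^{l}\frac{(-1/s)^i}{i!}\quad(l\geq0).\]
Let $M_n$ be the least $j$ that maximises $a_j$; it satisfies $M_n\sim n/\ln n$. Let $\kappa=\min(k,M_n)$, and let $K$ be a random element of $\{1,\dots,k\}$ with $\PP(K=j)$ proportional to $a_j\varepsilon_{k-j}$.

\begin{theorem}[Model $\E$]\label{thm:quotient}
Fix an expressible function $f$ in a non-degenerate system, and let $\lambda=\Lambda(f)-E(f)$. There are bounded sequences $b_i(n)$, with $b_\lambda(n)\to\beta_f>0$, such that the following holds when $n$ and $k$ tend to infinity.
\begin{enumerate}[(i)]
\item For every fixed $J>\lambda$,
\[\PP^{\E}_{n,k}\langle f\rangle=\sum_{i=\lambda}^{J-1}b_i(n)\,\EE[K^{-i}]+O_{f,J}(\kappa^{-J}),\qquad\text{and}\quad\EE[K^{-i}]\sim\kappa^{-i}.\]
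In particular $\PP^{\E}_{n,k}\langle f\rangle\sim\beta_f\,\kappa^{-\lambda}$.
\item If $\sqrt n\,(k/M_n-1)\to x\in\mathbb R$, then, with $\Phi$ the standard normal distribution function,
\[\PP^{\E}_{n,k}\langle f\rangle=\frac{\beta_f}{M_n^{\lambda}}\left(1+\frac{\lambda}{\sqrt n}\,\frac{\Phi'(x)}{\Phi(x)}+o\Big(\frac1{\sqrt n}\Big)\right).\]
\end{enumerate}
\end{theorem}

For and/or trees, the leading term is that of~\cite[Theorem 2]{GM15}, in the form given to it in Section~4 of that paper. The proof explains the threshold. The model $\E$ is exactly the model $\G$ with $K$ variables, and $K$ stays close to $M_n$ once $k$ exceeds $M_n$.

\section{Technical key point: inversion on partitions}\label{sec:key}

The {\bf structure} of a tree is what remains when its variables are erased; the connectives and the signs of the leaves are kept. In the model $\G$, the variables on the leaves are uniform, mutually independent, and independent of the structure, which we denote by $\mathbf T_n$.

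Fix a function $f$, let $\Gamma$ be the set of its $m$ essential variables, and let $T$ be a structure with leaf set $V$.

\begin{definition}
An {\bf identification} is a partition $\sigma$ of $V\cup\Gamma$ in which no block contains two elements of $\Gamma$. Its {\bf rank} $\rk\sigma$ is $|V\cup\Gamma|$ minus its number of blocks. Its {\bf support} $\supp\sigma$ is the set of leaves that are not singletons. We write $\rho\leq\sigma$ if $\rho$ refines $\sigma$. For $H\subseteq V$, we obtain $\sigma_H$ from $\sigma$ by making every leaf outside $H$ a singleton.
\end{definition}

We have $|\supp\sigma|\leq2\rk\sigma$. Let $T_\sigma$ be the tree in which the leaves of a block meeting $\Gamma$ receive the variable of that block, and the other blocks receive distinct variables outside $\Gamma$. Put $\chi(\sigma)=1$ if $T_\sigma$ computes $f$, and $\chi(\sigma)=0$ otherwise. In the first case, the cost of $T_\sigma$ is $\rk\sigma$. A tree whose leaves carry distinct variables is not constant, so $\chi$ vanishes in rank $0$.

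Let $\mu$ be the M\"obius function of the partition lattice. Recall~\cite{Rota64} that $|\mu(\rho,\sigma)|=\prod_B(i_B-1)!$, where $B$ runs over the blocks of $\sigma$ and contains $i_B$ blocks of $\rho$. Define
\[\hchi(\sigma)=\sum_{\rho\leq\sigma}\mu(\rho,\sigma)\chi(\rho),\qquad\text{so that}\qquad\chi(\pi)=\sum_{\sigma\leq\pi}\hchi(\sigma).\]
The random variables on the leaves define an identification $\Pi$, by grouping equal variables. The tree computes $f$ if and only if $\chi(\Pi)=1$, and $\PP(\Pi\geq\sigma)=k^{-\rk\sigma}$. This proves~\eqref{eq:poly}, with
\begin{equation}\label{eq:cj}
c_j(f,n)=\EE\sum_{\rk\sigma=j}\hchi(\sigma),
\end{equation}
where the expectation is over $\mathbf T_n$.

If $n>2j$, an identification $\rho$ of rank at most $j$ has a singleton leaf, so $T_\rho$ is open whenever it computes $f$. Therefore
\begin{equation}\label{eq:zero}
c_j(f,n)=0\qquad\text{if } j<\Lambda(f)\text{ and }n>2j .
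\end{equation}

The next two lemmas say when $\hchi$ vanishes and how large it can be.

\begin{lemma}\label{lem:vanish}
Suppose that $\chi(\rho)=\chi(\rho_H)$ for all $\rho\leq\pi$. Then $\hchi(\sigma)=0$ for every $\sigma\leq\pi$ whose support is not contained in $H$.
\end{lemma}

\begin{proof}
We have $\sigma\leq\rho_H$ if and only if $\sigma\leq\rho$ and $\supp\sigma\subseteq H$. Thus, for every $\rho\leq\pi$, the sum of $\hchi(\sigma)\mathbf 1_{\supp\sigma\subseteq H}$ over $\sigma\leq\rho$ is $\chi(\rho_H)=\chi(\rho)$. These equations have a unique solution on $\{\sigma\leq\pi\}$, which is $\hchi$.
\end{proof}

\begin{lemma}\label{lem:mass}
Put $W(\tau)=\sum_{\rho\leq\sigma\leq\tau}|\mu(\rho,\sigma)|$, the sum being over $\rho$ and $\sigma$. If $J\geq\max(1,m)$, then for every $H\subseteq V$ the sum of $W(\tau)$ over all $\tau$ of rank $J$ and support $H$ is at most $(48J)^J$.
\end{lemma}

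\begin{proof}
The quantity $W(\tau)$ factorises over the blocks of $\tau$. Consider a block of size $b$, which $\rho$ cuts into $i$ parts. The sum over $\sigma$ gives $i!$, because it counts the permutations of these parts according to their cycles. Summing over $\rho$ then counts the ordered partitions of the block, of which there are at most $2^{b-1}b!$. Hence $W(\tau)\leq2^J\prod_B|B|!$.

We may assume $|H|\leq2J$, so that $N=|H\cup\Gamma|\leq3J$. The sum of $\prod_B|B|!$ is at most the number of ways to arrange $H\cup\Gamma$ into a set of $N-J$ non-empty lists. Such an arrangement is determined by the $J$ elements that have a successor and by these successors. There are at most $2^NN^J\leq(24J)^J$ choices.
\end{proof}

\section{Pattern theory for general connectives}\label{sec:patterns}

In this section the system is non-elementary. The sum~\eqref{eq:cj} may have about $n^{2j}$ terms. We show that the expected number of non-zero terms is bounded independently of $n$.

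Let $\xi>0$ solve $\sum_gr_gw_g\xi^{r_g-1}=1$, and put $p_g=w_g\xi^{r_g-1}$ and $p_0=1-\sum_gp_g>0$. Consider the critical branching process in which a node carries $g$ with probability $p_g$, and is a leaf with probability $p_0$; signs are uniform if $s=2$. Given that it has $n$ leaves, it is distributed as $\mathbf T_n$. The generating function $y(z)=\sum_ny_nz^n$ of its size satisfies
\begin{equation}\label{eq:y}
y=p_0z+\sum_gp_gy^{r_g}.
\end{equation}
Equivalently, $y=z\psi(y)$ with $\psi(u)=p_0/(1-\sum_gp_gu^{r_g-1})$, and $\psi(1)=\psi'(1)=1$. We use the singular inversion theorem in its periodic form~\cite[Section VI.7]{FS09}. It states that $y$ has radius of convergence $1$, that its singularities on the unit circle are the $d$-th roots of unity, that they are of square-root type, and that $n^{3/2}y_n$ has a positive limit along the sizes of trees.

\subsection{Pattern leaves}

A {\bf letter} is a pair $(g,i)$ with $1\leq i\leq r_g$. A downward path in a tree spells a word: at each node it records the connective and the child chosen. Give the letter $(g,i)$ the weight $p_g$, and a word the product of the weights of its letters. The weights of the letters add up to $1$.

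For each connective $g$ and each $b\in\{0,1\}$, choose an assignment $\gamma(g,b)$ of some or all arguments of $g$ that forces the value $b$. This defines an automaton with states $0$, $1$ and an absorbing state $\dagger$. From the state $b$, the letter $(g,i)$ leads to the value that $\gamma(g,b)$ gives to argument $i$, or to $\dagger$ if this argument is unassigned. A word is {\bf live} if it avoids $\dagger$ from at least one of the states $0$ and $1$. Every factor of a live word is live.

\begin{lemma}\label{lem:live}
The assignments can be chosen so that the live words of length $\ell$ have total weight at most $C\theta^\ell$, for some $\theta<1$.
\end{lemma}

\begin{proof}
Some connective $g$ is not affine, so at some input one of its arguments can be flipped without changing the value, say $b$. Let $\gamma(g,b)$ be this input with that argument left unassigned. The connectives are neither all conjunctions nor all disjunctions, so some $g'$ takes the value $1-b$ at an input other than $(1-b,\dots,1-b)$. Let $\gamma(g',1-b)$ be this input.

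Now one letter leads from $b$ to $\dagger$, and one letter leads from $1-b$ to $b$. Hence a word of $\ell$ independent letters is live with probability at most $2(1-\min_gp_g^2)^{\lfloor\ell/2\rfloor}$.
\end{proof}

We fix such a choice. The {\bf pattern leaves} of a node $v$ are the leaves of its subtree whose path from $v$ spells a live word. Following the assignments $\gamma$ downwards shows that \emph{either value can be forced at $v$ by giving suitable values to its pattern leaves}, whatever the values of the other leaves. For and/or trees, the two states play the roles of Kozik's patterns $N$ and $P$.

\subsection{Frames}

Let $H$ be a set of $h\geq1$ leaves of a structure. The {\bf frame} of $H$ is the union of the paths from the root to $H$, with their connectives and signs; each subtree hanging off these paths is replaced by a {\bf place-holder}. The {\bf key nodes} are the leaves in $H$ and the nodes with at least two children on the paths. There are at most $2h-1$ of them. The other nodes of the paths form {\bf chains}, one above each key node, possibly empty. Each chain spells a word. We call $H$, and its frame, {\bf live} if all these words are live. The empty set is declared live, and its frame is a single place-holder.

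\begin{lemma}\label{lem:count}
For all $n$ and all $h\geq1$, the expected number of live sets of $h$ leaves in $\mathbf T_n$ is at most $C^h$.
\end{lemma}

\begin{proof}
Let $F$ be a frame with $h$ leaves and $\nu$ place-holders, and let $p(F)$ be $(p_0/s)^h$ times the product of the $p_g$ over its internal nodes. The probability that $\mathbf T_n$ is obtained by filling the place-holders of $F$ is
\begin{equation}\label{eq:frame}
p(F)\,\frac{[z^n]\,z^hy(z)^\nu}{y_n}.
\end{equation}
The fraction is at most $C(h+\nu)^{5/2}$. Indeed, if $\nu=0$ it vanishes unless $n=h$, and $1/y_n\leq Cn^{3/2}$. If $\nu\geq1$, one of the $\nu$ subtrees has size at least $n/(h+\nu)$. Choosing this subtree and conditioning on the others bounds the numerator by $C\nu\,(n/(h+\nu))^{-3/2}$.

Contracting the chains leaves a frame with fewer than $h$ internal nodes, and there are at most $C^h$ such frames. If the chains have lengths $\ell_i$, then $h+\nu\leq Ch\prod_i(1+\ell_i)$. By Lemma~\ref{lem:live}, the sum of~\eqref{eq:frame} over the live frames with $h$ leaves is at most
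\[C^h\,h^{5/2}\Big(\sum_{\ell\geq0}C\theta^\ell(1+\ell)^{5/2}\Big)^{2h-1}.\qedhere\]
\end{proof}

\subsection{Closing a set of leaves}

Let $\pi$ be an identification. A set $H$ of leaves is {\bf $\pi$-good} if it is live and $\supp\pi_H=H$; the empty set is $\pi$-good. It is {\bf $\pi$-closed} if the pattern leaves of all the subtrees at its place-holders lie in pairwise distinct blocks of $\pi$, none of which meets $H\cup\Gamma$.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}[(i)]
\item If $H$ is $\pi$-good and not $\pi$-closed, there is a $\pi$-good set $H'\supset H$ with $\rk\pi_{H'}=\rk\pi_H+1$.
\item Let $H$ be $\pi$-closed and $\sigma\leq\pi$. Then $\chi(\sigma)=1$ if and only if the frame of $H$, labelled according to $\sigma_H$, computes $f$ for all values of its place-holders. Moreover, $\hchi(\sigma)=0$ unless $\sigma\leq\pi_H$.
\item If $\hchi(\sigma)\neq0$, then $\supp\sigma$ is live.
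\end{enumerate}
\end{lemma}

\begin{proof}
(i) If one of the pattern leaves in question lies in a block that meets $H\cup\Gamma$, add it to $H$. Otherwise two of them share a block; add both. In either case the rank increases by one and $\supp\pi_{H'}=H'$. When a place-holder is entered, its parent, if it has one, is a key node of the new frame. So each new chain is a factor of an old chain, or of a path from a place-holder to one of its pattern leaves. Hence $H'$ is live.

(ii) The condition on the frame is clearly sufficient. In $T_\sigma$, the pattern leaves of the place-holders carry distinct variables, which occur neither in $\Gamma$ nor on $H$. Through these variables we can force any values at the place-holders without affecting $f$ or the leaves of $H$. So the condition is necessary. It follows that $\chi(\sigma)=\chi(\sigma_H)$ for all $\sigma\leq\pi$, and Lemma~\ref{lem:vanish} applies.

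(iii) Take $\pi=\sigma$ and apply (i) repeatedly, starting from the empty set, until a $\sigma$-good and $\sigma$-closed set $H$ is reached. By (ii) we have $\sigma=\sigma_H$, so $\supp\sigma=H$.
\end{proof}

The {\bf action} of a word is the set of maps $\{0,1\}\to\{0,1\}$ that the corresponding chain computes as its place-holders take all possible values. There are finitely many actions, and the action of a concatenation is determined by the actions of its factors. The set $\supp\sigma$ is always $\sigma$-closed, so Lemma~\ref{lem:closure}(ii) has the following consequence.

\begin{lemma}\label{lem:action}
The numbers $\chi(\sigma)$ and $\hchi(\sigma)$ depend on the structure only through the frame of $\supp\sigma$, and on each chain of this frame only through its action.\qed
\end{lemma}

\section{Behaviour of the distributions}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:expansion}}

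\begin{proof}[Proof of (i)]
Fix a structure and an identification $\pi$, and put
\[D(\pi)=\chi(\pi)-\sum_{\sigma\leq\pi,\ \rk\sigma<J}\hchi(\sigma).\]
The quantity to be bounded is $|\EE D(\Pi)|$. Let $\mathcal W(\pi)$ be the set of all $\tau\leq\pi$ that have rank $J$ and a live support. We claim that
\begin{equation}\label{eq:witness}
|D(\pi)|\leq2\sum_{\tau\in\mathcal W(\pi)}W(\tau).
\end{equation}

If some $\pi$-closed set $H$ has $\rk\pi_H<J$, then $D(\pi)=0$ by Lemma~\ref{lem:closure}(ii). Assume that there is no such set. By Lemma~\ref{lem:closure}(i), every $\pi$-good set $H$ with $\rk\pi_H<J$ then extends to a $\pi$-good set $H'$ with $\pi_{H'}\in\mathcal W(\pi)$. Taking $H$ empty shows that $\mathcal W(\pi)$ is not empty.

Consider $\sigma\leq\pi$ with $\rk\sigma<J$ and $\hchi(\sigma)\neq0$. Its support $H$ is $\pi$-good, by Lemma~\ref{lem:closure}(iii) and because $\sigma\leq\pi_H$. If $\rk\pi_H<J$, the extension above gives an element of $\mathcal W(\pi)$ above $\sigma$. If $\rk\pi_H\geq J$, choose $\tau$ of rank $J$ with $\sigma\leq\tau\leq\pi_H$; its support is $H$, so $\tau\in\mathcal W(\pi)$. Therefore
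\[|D(\pi)|\leq1+\sum_{\tau\in\mathcal W(\pi)}\sum_{\sigma\leq\tau}|\hchi(\sigma)| .\]
The inner sum is at most $W(\tau)$, and $W(\tau)\geq1$. This proves~\eqref{eq:witness}.

Now take expectations. Given the structure, each $\tau$ of rank $J$ satisfies $\PP(\Pi\geq\tau)=k^{-J}$. Grouping the $\tau$ by their support and using Lemmas~\ref{lem:mass} and~\ref{lem:count}, we get
\[\EE|D(\Pi)|\leq2\,k^{-J}(48J)^J\sum_{h=1}^{2J}C^h ,\]
which is of the required form.
\end{proof}

\begin{proof}[Proof of (ii)]
We have $c_0(f,n)=0$, so let $j\geq1$. By~\eqref{eq:cj}, \eqref{eq:frame} and Lemmas~\ref{lem:closure}(iii) and~\ref{lem:action},
\begin{equation}\label{eq:gf}
\sum_ny_nc_j(f,n)z^n=\sum_{F,\sigma}\hchi(\sigma)\,p(F)\,z^{h}\,y(z)^{\nu}.
\end{equation}
Here $F$ runs over the live frames, $h\leq 2j$ and $\nu$ are its numbers of leaves and of place-holders, and $\sigma$ runs over the identifications of rank $j$ whose support consists of all $h$ leaves.

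Group the terms according to the contracted frame, the identification and the action of each chain. There are finitely many groups, and $\hchi$ is constant on each. The live words with a given action form a regular language. Their generating function, in which the letter $(g,i)$ counts for $p_gy^{r_g-1}$, is therefore rational in $y$. By Lemma~\ref{lem:live} it has no pole in $|y|\leq1$. By~\eqref{eq:y}, $z$ is a polynomial in $y$. So~\eqref{eq:gf} equals $R_j(y(z))$, where $R_j$ is a rational function with no pole in $|y|\leq1$, and with coefficients in the field generated by the $p_g$.

Since $|y(z)|\leq1$ for $|z|\leq1$, the only possible singularities of $R_j(y(z))$ in the closed unit disc are the $d$-th roots of unity. Near $1$ this function is a convergent series in $\sqrt{1-z}$. Its coefficients are supported on $n\equiv1\pmod d$, so all $d$ singularities contribute equally. Singularity analysis~\cite[Chapter VI]{FS09} now expands both $y_n$ and $y_nc_j(f,n)$ in the scale $n^{-3/2},n^{-5/2},\dots$. Their ratio has an expansion in powers of $1/n$, with constant term $R_j'(1)$. If the weights are algebraic, so are $\xi$, the $p_g$ and $R_j'(1)$.
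\end{proof}

\begin{proof}[Proof of (iii)]
Suppose that a chain of the frame of $\supp\sigma$ contains both $\land$ and $\lor$. Its action contains both constant maps. For $\rho\leq\sigma$, the value $\chi(\rho)$ is then unchanged if a leaf below this chain is made a singleton, so $\hchi(\sigma)=0$ by Lemma~\ref{lem:vanish}. We may therefore sum over the frames in which each chain is empty or uses a single connective.

Let $I(z)=\sum_nI_nz^n=z+2I(z)^2$ count the and/or structures without their signs. The non-empty chains with a prescribed connective, with their place-holders filled, are counted by $2I/(1-2I)=I/z-1$. Hence $\sum_nI_nc_j(f,n)z^n$ is a linear combination of the series $z^{h-i}I^i$ with $0\leq i<2h\leq4j$. For $n>2j$ the terms with $i=0$ do not contribute. For $i\geq1$ and $n\geq h$, Lagrange inversion gives
\begin{equation}\label{eq:lagrange}
[z^n]\,z^{h-i}I^i=i\,2^{n-h}\frac{(2n-2h+i-1)!}{(n-h+i)!\,(n-h)!},\qquad I_n=2^{n-1}\frac{(2n-2)!}{n!\,(n-1)!}.
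\end{equation}
The ratio of these two numbers is a rational function of $n$.
\end{proof}

\subsection{Tautologies}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
By duality we may take $f=\mathsf{true}$, and by Theorem~\ref{thm:expansion}(i) it is enough to compute $c_1$ and $c_2$. A chain that contains $\land$ can be forced to $0$. By monotonicity, $\chi$ does not depend on the variables below such a chain, and Lemma~\ref{lem:vanish} gives $\hchi=0$. So only frames whose chains contain no $\land$ matter, and their place-holders may be set to $0$.

By~\eqref{eq:lagrange} with $i=2h-1$, the expected number of these frames that contract to a given plane tree with $h$ leaves, signs being ignored, is
\[u_h(n)=(2h-1)\,2^{1-h}q_h(n).\]
This remains true for $n<h$, where both sides vanish.

An identification of rank $1$ is a pair $ab$, and $\hchi(ab)=\chi(ab)$. An identification of rank $2$ is a triple or two pairs, and
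\[\hchi(abc)=\chi(abc)-\chi(ab)-\chi(ac)-\chi(bc),\qquad\hchi(ab|cd)=\chi(ab|cd)-\chi(ab)-\chi(cd).\]
The table lists, up to associativity and commutativity, the contracted frames that one of these identifications can turn into a tautology. The last column is $\hchi$ averaged over the signs and, when $h=4$, summed over the three pairings.
\[\begin{array}{l|c|c}
\text{contracted frame}&\text{plane trees}&\text{contribution of each}\\\hline
a\lor b&1&1/2\\
a\lor b\lor c&2&3/4-3/2\\
a\lor(b\land c)&2&1/4\\
a\lor b\lor c\lor d&5&3\,(3/4-1)\\
a\lor b\lor(c\land d)&6&1/4+1/4\\
a\lor(b\land(c\lor d))&4&1/4\\
(a\lor b)\land(c\lor d)&1&1/4
\end{array}\]
Thus $c_1=\frac12u_2=\frac34q_2$ and $c_2=-u_3+\frac12u_4=-\frac54q_3+\frac7{16}q_4$.
\end{proof}

\subsection{The exponent and the proof of Theorem~\ref{thm:dicho}}\label{sec:exponent}

\begin{lemma}\label{lem:open}
In a non-degenerate system, some open tree computes the variable $x$.
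\end{lemma}

\begin{proof}
Let $a\in\{0,1\}$. We first find a connective, one of its positions, and trees in the single variable $x$ for the other positions, such that the output does not depend on the chosen position when $x=a$. If the system is signed, or if some connective maps $(a,\dots,a)$ to $1-a$, then trees in $x$ take both values at $x=a$, and any non-affine connective will do. Otherwise, since the system is not of type (b), some connective takes the value $a$ both at $(a,\dots,a)$ and at a neighbouring input, and we put $x$ in the other positions.

Insert the construction for $a=1$ in the free position of the construction for $a=0$, and put a new variable in the remaining position. The result is an open tree $u$ that computes a function of $x$ alone. Below, each copy of an open tree receives its own new variables.

Suppose that $u$ computes a constant $b$. If some connective maps $(b,\dots,b)$ to $1-b$, both constants are computed by open trees. Feeding suitable constants to all arguments but one of any connective, and $x$ to the last, gives an open tree for $x$ or $\bar x$. Otherwise every connective maps $(b,\dots,b)$ to $b$. As the system is not elementary, some connective takes the value $1-b$ at an input that contains a $b$. Put $u$ where this input has $b$, and $x$ elsewhere. This gives an open tree for $x$.

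It remains to pass from an open tree for $\bar x$ to one for $x$. In a signed system, negate the leaves that carry $x$ or $\bar x$. In an unsigned system, substitute the tree itself for each leaf $x$.
\end{proof}

\begin{lemma}\label{lem:small}
In a non-elementary system, if $\Lambda=\Lambda(f)$ is finite, then $f$ has an open tree of cost $\Lambda$ and size at most $C\Lambda$. Moreover, $\PP_{n,k}(f)\geq(c/k)^\Lambda$ for $n\geq C\Lambda$.
\end{lemma}

\begin{proof}
Take an open tree of cost $\Lambda$, and let $\sigma$ be its identification. The frame of $\supp\sigma$ has between $1$ and $2\Lambda$ leaves, and at least one place-holder. Replace each non-empty chain by a shortest non-empty word with the same action, and then each place-holder by a new variable. By Lemma~\ref{lem:action}, the resulting tree $t$ computes $f$. It is open, its cost is $\Lambda$, and its size $N$ is at most $C\Lambda$.

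Turn one of the new leaves of $t$ back into a place-holder, and erase the variables. For $n\geq C\Lambda$, the number $n-N+1$ is a size. By~\eqref{eq:frame}, $\mathbf T_n$ then fills this frame with probability at least $c^N$. Given this event, $\Pi$ lies above the identification of $t$ with probability $k^{-\Lambda}$. The random tree then computes $f$, because substituting arbitrary functions for the inessential variables of $t$ does not change its value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Replace one leaf of a minimal tree of $f$ by the tree of Lemma~\ref{lem:open}, written for the literal of that leaf. This gives $\Lambda(f)\leq L(f)+C$. Lemma~\ref{lem:small} gives $L(f)\leq C\Lambda(f)$.

Under the additional assumptions, a tree can be negated without changing its shape or its variables. So constants can be eliminated from a tree that computes a non-constant function, without adding leaves. A non-affine connective of arity two is a conjunction up to negations. Hence $x\lor(x\land z)$ can be written with the same three leaves, up to signs, and $\Lambda(f)\leq L(f)+1$.

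Conversely, let $t$ be an open tree of cost $j$ for a non-constant $f$. If an inessential variable is repeated in $t$, at most $j-1$ leaves carry essential variables. Setting the other variables to $0$ gives $L(f)\leq j-1$.

Otherwise, exactly $j$ leaves carry essential variables. Take a maximal subtree $u$ that contains none of these leaves; its sibling contains at least one. The subtree $u$ can take either value independently of the rest of $t$. If the connective of its parent is not affine, one value of $u$ makes the parent constant. If it is affine, $u$ can always be chosen so that the parent has the value $0$. In both cases the parent can be replaced by a constant without changing the function. Setting the remaining inessential variables to $0$ again gives $L(f)\leq j-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dicho}]
(i) The exponent $\Lambda=\Lambda(f)$ is finite by Proposition~\ref{prop:exponent}. For $n>2\Lambda$, Equation~\eqref{eq:zero} and Theorem~\ref{thm:expansion}(i) with $J=\Lambda+1$ give
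\[\PP_{n,k}(f)=c_\Lambda(f,n)k^{-\Lambda}+O_f(k^{-\Lambda-1}).\]
By Theorem~\ref{thm:expansion}(ii), $c_\Lambda(f,n)=\alpha_f+O_f(1/n)$ for some $\alpha_f$. Letting $k\to\infty$ and then $n\to\infty$ in Lemma~\ref{lem:small} gives $\alpha_f\geq c^\Lambda>0$.

(ii) If the connectives are all conjunctions, or all disjunctions, a tree that computes a non-constant $f$ contains only essential variables. So $\PP_{n,k}(f)\leq(E(f)/k)^n\leq(E(f)/k)^A$ for $n\geq A$.

If they are all affine, $f$ determines the parity of the number of occurrences of each variable. Let $S_k$ be a sum of $k$ independent uniform signs. Fourier inversion on $\mathbb F_2^k$ bounds the probability of any prescribed parities by $\EE|S_k/k|^n$. For $n\geq2A$ this is at most $\EE(S_k/k)^{2A}=O_A(k^{-A})$.

Finally, let the system be non-elementary and of type (b). When all variables equal $a$, so do all nodes. Flipping a variable that occurs only once then flips every node between its leaf and the root, so this variable is essential. Thus no tree is open. By~\eqref{eq:zero} and Theorem~\ref{thm:expansion}(i), $\PP_{n,k}(f)\leq(CJ/k)^J$ for $J=\max(A,E(f))$ and $n>2J$.
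\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
Since $\Lambda=\Lambda(f)\leq L(f)+C$, the assumption on $n$ allows us to use Lemma~\ref{lem:small} and~\eqref{eq:zero}. The former is the lower bound. The latter, with Theorem~\ref{thm:expansion}(i) for $J=\Lambda$, gives the upper bound.

Now take $J=\lceil\delta k\rceil$, with $\delta$ so small that $CJ/k\leq1/\mathrm e$ for large $k$. If $\eta$ is small enough and $k$ is large, then $E(f)\leq L(f)\leq J$ and $(c/k)^\Lambda\geq\mathrm e^{-\delta k/2}$. The remainder in Theorem~\ref{thm:expansion}(i) is at most $\mathrm e^{-\delta k}$, and the claim follows.
\end{proof}

To see that the remainder is optimal for and/or trees, take $f=x_1\lor\dots\lor x_m$ and $J=\Lambda(f)=m+1$. For $n>2J$ we have $\hchi=\chi\geq0$ in rank $J$. Permuting the variables of the tree of Lemma~\ref{lem:small} gives $m!$ distinct identifications on the same frame. Hence $c_J(f,n)\geq m!\,c^J$ for large $n$. When $k\to\infty$, the remainder is equivalent to $c_J(f,n)k^{-J}$, which is at least $(cJ/k)^J$.

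\subsection{Proof of Theorem~\ref{thm:quotient}}

Stam~\cite{Stam83} generates a uniform set partition by throwing balls into a random number of urns. The next lemma is a version of his construction with signs and with a bound on the number of blocks.

\begin{lemma}\label{lem:mixture}
Draw $K$, and then a tree of size $n$ from the model $\G$ with $K$ variables. The class of this tree is distributed as in the model $\E$ with parameters $n$ and $k$.
\end{lemma}

\begin{proof}
A class with $p\leq k$ distinct variables has $s^pj!/(j-p)!$ members on $j\geq p$ variables, and the total weight of the trees on $j$ variables is proportional to $j^n$. So the probability of the class is proportional to its weight multiplied by
\[\sum_{j=p}^ka_j\varepsilon_{k-j}\frac{s^p\,j!}{(j-p)!\,j^n}=\sum_{l+i\leq k-p}\frac{(1/s)^l(-1/s)^i}{l!\,i!}=1.\qedhere\]
\end{proof}

For $s=2$, the sequence $(a_j)$ and its mode already appear in~\cite[Section 4]{GM15}. We need finer information on them.

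\begin{lemma}\label{lem:K}
Fix $i\geq0$ and let $n,k\to\infty$. Then $\EE[K^{-i}]\sim\kappa^{-i}$. If $\sqrt n\,(k/M_n-1)\to x\in\mathbb R$, then
\[\EE[(M_n/K)^i]=1+\frac i{\sqrt n}\frac{\Phi'(x)}{\Phi(x)}+o(n^{-1/2}).\]
\end{lemma}

\begin{proof}
Write $M=M_n$ and $\Delta_j=\ln(a_{j+1}/a_j)=n\ln(1+1/j)-\ln(s(j+1))$. For $j\geq2$,
\begin{equation}\label{eq:second}
\Delta_{j-1}-\Delta_j=n\ln\frac{j^2}{j^2-1}+\ln\frac{j+1}j\geq\frac n{j^2}.
\end{equation}
Thus $(a_j)$ is log-concave, and $\Delta_{M-1}>0\geq\Delta_M$. This gives $M\ln M\sim n$, that is, $M\sim n/\ln n$. For $j\sim M$, the left side of~\eqref{eq:second} is equivalent to $n/M^2$. In particular $\Delta_M=O(n/M^2)=o(1)$.

The numbers $\varepsilon_l$ lie in $[1/3,1]$, except that $\varepsilon_1=0$ when $s=1$. By unimodality and because $\Delta_M\to0$, we have $a_{k-1}\leq C\max(a_{k-2},a_k)$. Hence $\sum_{j\leq k}a_j\varepsilon_{k-j}\geq c\sum_{j\leq k}a_j$.

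Let $1\leq l\leq\kappa$. By~\eqref{eq:second} and log-concavity, moving an index $l$ steps further away from $\kappa$ inside $\{1,\dots,k\}$ multiplies $a_j$ by at most $\exp(-nl(l-1)/(8\kappa^2))$. Summing over the indices, we get
\begin{equation}\label{eq:tail}
\PP(|K-\kappa|\geq l)\leq C\exp\Big(-\frac{n\,l(l-1)}{8\kappa^2}\Big).
\end{equation}
So $K/\kappa\to1$ in probability. The event $|K-\kappa|>\kappa/2$ has probability $O(\mathrm e^{-cn})$ and, as $\kappa\leq n$, it contributes $O(n^i\mathrm e^{-cn})$ to $\EE[(\kappa/K)^i]$. The first claim follows.

For the second claim, put $Z=\sqrt n\,(K/M-1)$. Its lattice spacing $\sqrt n/M$ tends to $0$. Summing~\eqref{eq:second} twice gives
\[\ln\frac{a_{M+l}}{a_M}=-\frac{nl^2}{2M^2}+o(1),\qquad\text{uniformly for }l=O(M/\sqrt n).\]
Also $\varepsilon_l\to\mathrm e^{-1/s}$ when $l\to\infty$. Together with~\eqref{eq:tail}, this shows that $Z$ converges in law to a standard normal variable conditioned to be at most $x$. The mean of this limit is $-\Phi'(x)/\Phi(x)$. On the event $|K-\kappa|\leq\kappa/2$ we have $(M/K)^i=1-iZ/\sqrt n+O(Z^2/n)$, and by~\eqref{eq:tail} the second moment of $Z$ on this event is bounded. Taking expectations concludes the proof.
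\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quotient}]
Let $m=E(f)$, and let $N_f$ be the number of functions in $\langle f\rangle$ whose essential variables are $x_1,\dots,x_m$. In the model $\G$ with $j$ variables, the class $\langle f\rangle$ has probability $N_f\binom jm\PP_{n,j}(f)$ if $j\geq m$, and $0$ otherwise. Apply Theorem~\ref{thm:expansion} at order $J+m$, use~\eqref{eq:zero}, and expand the binomial coefficient. For $n>2\Lambda(f)$, this probability equals
\[\sum_{i=\lambda}^{J-1}b_i(n)\,j^{-i}+O_{f,J}(j^{-J}),\]
uniformly in $n$ and $j\geq1$; the finitely many values $j<m$ are absorbed by the error term. Each $b_i(n)$ is a fixed finite linear combination of the coefficients $c_l(f,n)$, so it is bounded. Moreover $b_\lambda(n)=\beta_f+O_f(1/n)$, with $\beta_f=N_f\alpha_f/m!$.

By Lemma~\ref{lem:mixture}, we obtain $\PP^{\E}_{n,k}\langle f\rangle$ by setting $j=K$ and taking the expectation. Lemma~\ref{lem:K} then gives (i). It also gives (ii), since in that regime $1/\kappa\sim\ln n/n=o(n^{-1/2})$.
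\end{proof}

\section{Conclusion}

For the logical systems considered here, non-constant expressible functions obey a power law exactly when the system is non-degenerate. The exponent is the least cost of an open tree, and its value $L(f)+1$ in the classical examples is a property of their connectives. The power law is the first term of an expansion whose remainder does not depend on the size of the trees.

Two questions remain open. The bound $(CJ/k)^J$ is optimal when $f$ is allowed to vary, but we have not determined whether the series $\sum_jc_j(f)k^{-j}$ diverges for a fixed function such as $\mathsf{true}$. We also do not know whether the second part of Corollary~\ref{cor:growing} extends from complexity of order $k/\ln k$ to complexity of order $k$.

\end{document}
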